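\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Nonlinear Optimization in $O(\epsilon^{-2})$ Simplex Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds for sequential linear optimization count linear programs and leave open the work needed to solve them. We present an inexact penalty method for which the total number of simplex pivots can be bounded. On smooth problems with nonconvex equality and inequality constraints, it finds an $\epsilon$-feasible $\epsilon$-stationary point of the exact penalty function, or an approximate infeasible stationary point, within $O(\epsilon^{-2})$ pivots. With a suitable cap on the step size, this is one pivot per iteration on average. The bound is deterministic, holds for every choice among the eligible entering variables, and involves no nondegeneracy assumption or condition number. The basis is never refactorized, although the Jacobian changes at every step. With restarts, the bound improves to $O(\epsilon^{-1})$ for convex problems, and to $O(\log(1/\epsilon))$ near a solution at which the penalty function grows quadratically.
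\end{abstract}

\noindent\textbf{Keywords:} nonlinear optimization, sequential linear optimization, simplex method, exact penalty functions, worst-case complexity, first-order methods

\section{Introduction}

First-order methods owe their popularity to the low cost of one iteration. For a smooth unconstrained problem, $O(\epsilon^{-2})$ gradient steps bring the gradient below $\epsilon$, and this number describes the whole computation. With general nonlinear constraints, each iteration usually calls a solver for a convex subproblem. The oldest method of this kind is successive linear programming (SLP) \cite{GS,FS,BGNW}. Bounds of order $\epsilon^{-2}$ are known for SLP and its relatives \cite{CGT,FKLS,WZWR}, but they count subproblems.

Wang, Zhang, Wang and Rong \cite{WZWR} proposed to stop the simplex solver of an SLP method early, using the tests of \cite{BCWW}. They proved an $O(\epsilon^{-2})$ iteration bound, and observed fewer than five pivots per iteration on most of the Hock--Schittkowski problems they solved. The case for inexact SLP rests on this observation, for which no bound was given. Classical pivot rules can take exponentially many steps on a single linear program \cite{KM}. The polynomial bounds of \cite{ST,KS} need random perturbations and a particular rule, and would be paid again at every iteration. Even a warm start is expensive, since factorizing the old basis with the new Jacobian can cost as much as $\min\{m,n\}$ pivots for $m$ constraints and $n$ variables. The classical theory of the convex simplex and reduced gradient methods \cite{Z,AC,MS} is asymptotic and assumes nondegeneracy.

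Bounds that include the inner work exist for other kinds of algorithms. The prox-linear method needs $\tilde O(\epsilon^{-3})$ Jacobian--vector products \cite{DP}, and minimax methods reach a KKT-type residual in $\tilde O(\epsilon^{-5/2})$ gradient steps \cite{LJJ}; see \cite{PZL} for optimal rates in the minimax model. The framework \cite{LUR} counts arithmetic operations for inequality constraints with strictly feasible iterates, and factorizes a matrix at each base point. The subject of this paper is the total number of pivots in an SLP method. We are not aware of an earlier bound of order $\epsilon^{-2}$ for it.

\subsection{Contributions}

Our main result, Theorem~\ref{thm.main} with Corollary~\ref{cor.main}, is that an inexact SLP method reaches accuracy $\epsilon$, on feasible and infeasible problems alike, within
\begin{equation}\label{eq.headline}
\frac{108\,L\Delta}{\epsilon^2}+\frac{288\,m^2\Delta}{\epsilon}+m\log_2\Big(1+\frac{G}{m\epsilon}\Big)
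\end{equation}
pivots. Here $L$ is a Lipschitz constant of the derivatives, $G$ bounds the derivatives, and $\Delta$ bounds the decrease of the merit function. The algorithm need not know these constants. The count includes the pivots that keep the tableau in step with the Jacobian. Each pivot costs $O(mn)$ operations, as does reading a dense Jacobian once.

The second contribution concerns the slow tail convergence that \cite{WZWR} names as the main weakness of first-order methods. With restarts, $O(\log(1/\epsilon))$ pivots suffice under quadratic growth alone, without strict complementarity or independence of the active gradients (Theorem~\ref{thm.local}). For convex problems, $O(1/\epsilon)$ pivots suffice globally (Theorem~\ref{thm.convex}).

The proofs follow one number through the entire run: the determinant of the scaled basis. The subproblem is designed so that each ratio test either yields a usable step or doubles this determinant. Moving the iterate lowers its logarithm at most in proportion to the distance travelled, and the merit function bounds that distance.

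Several ingredients are borrowed. Pivoting to increase a determinant is the maximum volume technique \cite{Knuth}, which Schork and Gondzio \cite{SG} use to maintain a basis preconditioner inside an interior point method. Our trust region is a box version of affine scaling \cite{Dikin}. Updating only the data that have drifted goes back to Karmarkar \cite{Kar}. Exact gradients are combined with an approximate Jacobian in \cite{GW}, and nonbasic variables lie between their bounds in \cite{Z,MS}. Our merit function and subproblem differ from those of \cite{WZWR}, so the results concern a new method and give no pivot bound for theirs.

\subsection{Organization}

The method is described in \S\ref{sec.frame} and analyzed in \S\ref{sec.conv}. The tableau operations are given in \S\ref{sec.tab}, and \S\ref{sec.con} concludes. The appendix proves an error bound used in the local analysis.

\section{A Framework of Inexact Simplex Methods}\label{sec.frame}

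We consider the problem
\begin{equation}\tag{NLP}\label{nlp}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\Ecal),\qquad c_i(x)\le0\ \ (i\in\Ical),
\end{equation}
with $m=|\Ecal\cup\Ical|\ge1$ and continuously differentiable data. The Jacobian of $c$ is $A(x)$, with rows $a_i(x)$. Let $\Lambda_i=[-1,1]$ for $i\in\Ecal$ and $\Lambda_i=[0,1]$ for $i\in\Ical$, and let $\Lambda=\prod_i\Lambda_i$. With $v_i(z)=\max_{\lambda_i\in\Lambda_i}\lambda_iz$, the constraint violation, the $\ell_1$ penalty function and the Lagrangian are
\[
v(x)=\sum_iv_i(c_i(x)),\qquad \phi(x)=\rho f(x)+v(x),\qquad \Lcal(x,\lambda)=\rho f(x)+\ip{\lambda}{c(x)}.
\]
We suppress their dependence on the penalty parameter $\rho\in[0,1]$. For $\lambda\in\Lambda$ define
\[
E_{opt}(x,\lambda)=\|\rho\nabla f(x)+A(x)^T\lambda\|_\infty,\quad
E_{fea}(x,\lambda)=\|A(x)^T\lambda\|_\infty,\quad
E_c(x,\lambda)=v(x)-\ip{\lambda}{c(x)}.
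\]
These are the residuals of \cite{WZWR}, with the first two measured in the maximum norm. If $E_{opt}=E_c=v=0$ and $\rho>0$, then $(x,\lambda/\rho)$ is a KKT pair of \eqref{nlp}. If $E_{fea}=E_c=0<v$, then $x$ is an infeasible stationary point.

\subsection{Subproblems}

Fix a pricing tolerance $\gamma>0$ and a smoothing parameter $\tau>0$. Put $\kappa_i=1$ for $i\in\Ecal$ and $\kappa_i=1/2$ for $i\in\Ical$. Our merit function is
\[
\phi_\tau(x)=\rho f(x)+\sum_ih_i(c_i(x)),\qquad h_i(z)=v_i(z)-\kappa_i\tau\ln(1+|z|/\tau).
\]
The derivative $h_i'(z)$ is $z/(\tau+|z|)$ for $i\in\Ecal$, and $\frac12+\frac12z/(\tau+|z|)$ for $i\in\Ical$. Hence $h_i$ is convex, $1$-Lipschitz and $C^2$, with $h_i''(z)=\kappa_i\tau/(\tau+|z|)^2$. At the current point $x$, set
\[
r_i=\tau+|c_i(x)|,\qquad w_i=\frac{4\gamma r_i}{\tau}\ge4\gamma,\qquad y_i=h_i'(c_i(x)),\qquad g=\nabla\phi_\tau(x)=\rho\nabla f(x)+A(x)^Ty.
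\]
Direct calculation shows that $y\in\Lambda$ and
\begin{equation}\label{eq.y}
\operatorname{dist}(y_i,\partial\Lambda_i)=\frac{\kappa_i\tau}{r_i},\qquad v_i(c_i(x))-y_ic_i(x)=\frac{\kappa_i\tau|c_i(x)|}{r_i}\le\tau .
\end{equation}

The algorithm stores a matrix $\bar A$, with rows $\bar a_i$, such that
\begin{equation}\label{eq.inv}
\text{every row and every column of $A(x)-\bar A$ has $\ell_1$ norm at most $\gamma$.}
\end{equation}
The subproblem places a box around both the step and the change in the constraints:
\begin{equation}\tag{P}\label{lp}
\min_d\ \ip gd\quad\text{s.t.}\quad\|d\|_\infty\le1,\qquad|\ip{\bar a_i}{d}|\le w_i\ \ \text{for all }i.
\end{equation}
With $W=\operatorname{diag}(w)$, $M=[\,W^{-1}\bar A,\ -I_m\,]$ and $z=(d,W^{-1}\bar Ad)$, the constraints become $Mz=0$ and $\|z\|_\infty\le1$. A basis is a set $\Bcal$ of $m$ independent columns of $M$, and $\Ncal$ is its complement. Its tableau is $T=-M_\Bcal^{-1}M_\Ncal$, so that $z_\Bcal=Tz_\Ncal$. Its reduced costs are
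\[
\sigma=(g+\bar A^T\pi,\ -W\pi),\quad\text{where $\pi\in\R^m$ is determined by $\sigma_\Bcal=0$.}
\]

The point $z=0$ is feasible whatever the basis. From there, an entering variable $z_q$ moves in the direction $-\operatorname{sign}(\sigma_q)$ while the other nonbasic variables stay at zero. The ratio test stops it after the length $1/\max\{1,\max_p|T_{pq}|\}$. If this length is at least $1/2$, we accept the step. Otherwise we exchange $z_q$ with the blocking variable and stay at $z=0$, as in a degenerate pivot.

\begin{algorithm}[H]
\caption{Inexact primal simplex method for \eqref{lp}}\label{alg.sub}
\begin{algorithmic}[1]
\STATE If $\|\sigma\|_\infty\le\gamma$, return the \emph{certificate} $\lambda=y+\pi$.
\STATE Choose any $q$ with $|\sigma_q|>\gamma$, and let $p$ maximize $|T_{pq}|$.
\STATE If $|T_{pq}|\le2$, move $z_q$ as far as the ratio test allows and return the \emph{direction} $d$.
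\STATE Otherwise pivot on $T_{pq}$ and go to line 1.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.out}
Suppose that \eqref{eq.inv} holds.
\begin{enumerate}
\item[(i)] A direction satisfies $\|d\|_\infty\le1$, $\ip gd\le-\gamma/2$ and $|\ip{a_i(x)}{d}|\le5\gamma r_i/\tau$ for all $i$.
\item[(ii)] A certificate satisfies $\lambda\in\Lambda$ and $E_{opt}(x,\lambda)\le2\gamma$. For all $i$, it also satisfies $\operatorname{dist}(\lambda_i,\partial\Lambda_i)\ge\tau/(4r_i)$ and $v_i(c_i(x))-\lambda_ic_i(x)\le2\tau$. In particular, $E_c(x,\lambda)\le2m\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
A direction is feasible for \eqref{lp}, and $\ip gd=\ip\sigma z=-|\sigma_q||z_q|\le-\gamma/2$. The row bounds in \eqref{eq.inv} give $|\ip{a_i(x)}{d}|\le w_i+\gamma\le5\gamma r_i/\tau$. This proves (i).

For a certificate, $|\pi_i|\le\gamma/w_i=\tau/(4r_i)\le1/4$. Together with \eqref{eq.y}, this gives all the claims about $\lambda_i$. Finally,
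\[
\rho\nabla f(x)+A(x)^T\lambda=(g+\bar A^T\pi)+(A(x)-\bar A)^T\pi .
\]
The first term has maximum norm at most $\gamma$. By the column bounds in \eqref{eq.inv}, the second has maximum norm at most $\gamma/4$.
\end{proof}

\subsection{Jacobian and penalty parameter updates}

A step may destroy \eqref{eq.inv}. To \emph{refresh} a row or column of $\bar A$ is to overwrite it with the corresponding row or column of $A(x)$. The \emph{size} of the refresh is the $\ell_1$ norm of the change. A refresh only sets entries of $A(x)-\bar A$ to zero, so one pass over the rows and columns restores \eqref{eq.inv}. We show in \S\ref{sec.tab} that it takes at most one pivot. \emph{Every refresh is counted as a pivot in this paper.}

The penalty parameter is reduced when a certificate is found at a point that is neither nearly feasible nor nearly stationary for $v$. As in \cite{WZWR}, this affects only the cost row.

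\begin{algorithm}[H]
\caption{Inexact SLP method with a persistent tableau}\label{alg.main}
\begin{algorithmic}[1]
\STATE Choose $x^0$ and $\gamma,\tau,\bar\alpha>0$. Set $\rho=1$, $\alpha_{-1}=\bar\alpha$, $\bar A=A(x^0)$ and $\Bcal=\{n+1,\dots,n+m\}$.
\FOR{$k=0,1,2,\dots$}
\STATE Rescale the tableau to the weights $w$ at $x^k$.
\STATE Go through the rows and columns of $\bar A$, making each refresh whose size exceeds $\gamma$.
\STATE Run Algorithm~\ref{alg.sub} from the current basis.\label{line.call}
\IF{it returns a certificate $\lambda$}
\STATE Stop if $v(x^k)\le4m\tau$ or $E_{fea}(x^k,\lambda)\le3\gamma$. Otherwise halve $\rho$ and go to line~\ref{line.call}.
\ENDIF
\STATE Let $d^k$ be the direction. Starting from $\min\{\bar\alpha,2\alpha_{k-1}\}$, halve $\alpha_k$ until
\begin{equation}\label{eq.ls}
\phi_\tau(x^k+\alpha_kd^k)\le\phi_\tau(x^k)-\alpha_k\gamma/4 .
\end{equation}
\STATE Set $x^{k+1}=x^k+\alpha_kd^k$.
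\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec.conv}

We work in exact arithmetic and make the following assumption throughout.

\begin{assumption}\label{ass}
There is a convex set containing all iterates and trial points on which $f\ge\underline f$, $\|c\|_1\le\bar c$, $\|\nabla f\|_\infty\le G$, $\sum_i\|a_i\|_1\le G$ with $G>0$, and
\[
\|\nabla f(x)-\nabla f(x')\|_1+\sum_i\|a_i(x)-a_i(x')\|_1\le L\|x-x'\|_\infty .
\]
\end{assumption}

The bounds are expressed in terms of
\[
\Delta=f(x^0)-\underline f+v(x^0)+\frac{\bar c}2,\qquad H=L+\frac\gamma\tau\min\{G,6m\gamma\}.
\]

\subsection{Worst-case complexity for a single subproblem}

The \emph{volume} of a basis is $V=|\det M_\Bcal|$. Let $\mathcal J$ index the basic components of $d$, and let $\mathcal R$ index the constraints $i$ for which $z_{n+i}$ is nonbasic. Expanding along the basic slack columns gives
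\begin{equation}\label{eq.vol}
V=|\det\bar A_{\mathcal R\mathcal J}|\Big/\prod_{i\in\mathcal R}w_i .
\end{equation}
The initial basis has volume $1$. By Cramer's rule, a pivot on $T_{pq}$ multiplies $V$ by $|T_{pq}|$.

\begin{lemma}\label{lem.vol}
Every pivot of Algorithm~\ref{alg.sub} more than doubles $V$. Whenever \eqref{eq.inv} holds, $V\le(1+G/(4m\gamma))^m$. In particular, Algorithm~\ref{alg.sub} terminates.
\end{lemma}

\begin{proof}
The pivot element exceeds $2$ in absolute value. By \eqref{eq.vol} and Hadamard's inequality,
\[
V\le\prod_{i\in\mathcal R}\frac{\|a_i(x)\|_1+\gamma}{4\gamma}\le\prod_{i=1}^m\Big(1+\frac{\|a_i(x)\|_1}{4\gamma}\Big).
\]
The inequality of arithmetic and geometric means completes the proof.
\end{proof}

One subproblem can therefore take many pivots only if it starts with a small volume. Volume is lost between subproblems through refreshes and through rescaling. The next lemma, proved in \S\ref{sec.tab}, bounds the first loss, however badly conditioned the basis is.

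\begin{lemma}\label{lem.refresh}
A refresh of size $\delta$ can be performed with at most one pivot and $O(mn)$ operations, in such a way that $\ln V$ decreases by at most $\delta/(4\gamma)$.
\end{lemma}

\subsection{Global convergence}

We next bound the step size from below and the loss through rescaling from above.

\begin{lemma}\label{lem.step}
Let $d$ be a direction at $x$, let $x+\alpha d$ be a trial point, and put $r_i^+=\tau+|c_i(x+\alpha d)|$.
\begin{enumerate}
\item[(i)] If $\alpha\le\gamma/(40H)$, then \eqref{eq.ls} holds.
\item[(ii)] For any such $\alpha>0$, small or not, $\sum_i\max\{0,\ln(r_i^+/r_i)\}\le\alpha H/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_i=\ip{a_i(x)}{d}$, and write
\[
f(x+\alpha d)=f(x)+\alpha\ip{\nabla f(x)}{d}+e_0,\qquad c_i(x+\alpha d)=c_i(x)+\alpha s_i+e_i .
\]
Assumption~\ref{ass} gives $|e_0|+\sum_i|e_i|\le L\alpha^2/2$ and $\sum_i|s_i|\le G$. With Lemma~\ref{lem.out}(i), we obtain
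\[
S:=\sum_i\frac{|s_i|}{r_i}\le\frac{\min\{G,5m\gamma\}}{\tau}\le\frac{H-L}{\gamma}.
\]

In case (i), $\alpha S\le1/2$, so $\alpha|s_i|\le r_i/2$. Thus $h_i''\le4\tau/r_i^2$ between $c_i(x)$ and $c_i(x)+\alpha s_i$. Since $\rho\le1$, $h_i$ is $1$-Lipschitz and $\tau|s_i|/r_i\le5\gamma$,
\begin{align*}
\phi_\tau(x+\alpha d)-\phi_\tau(x)&\le\alpha\ip gd+\frac{L\alpha^2}{2}+2\alpha^2\sum_i\frac{\tau s_i^2}{r_i^2}\\
&\le-\frac{\alpha\gamma}2+\alpha^2\Big(\frac L2+10\gamma S\Big)\le-\frac{\alpha\gamma}2+10H\alpha^2\le-\frac{\alpha\gamma}4 .
\end{align*}

The sum in (ii) is at most $\|c(x+\alpha d)-c(x)\|_1/\tau\le\alpha G/\tau$, which settles the case $G\le6m\gamma$. In the other case, use
\[
r_i^+/r_i\le(1+\alpha|s_i|/r_i)(1+|e_i|/\tau)\quad\text{and}\quad\ln(1+t)\le\min\{t,\sqrt t\}.
\]
By the Cauchy--Schwarz inequality, the sum is at most
\[
\alpha S+\sum_i\sqrt{\frac{|e_i|}{\tau}}\le\frac{5\alpha m\gamma}{\tau}+\alpha\sqrt{\frac{mL}{2\tau}}
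\le\alpha\Big(\frac{6m\gamma}{\tau}+\frac{L}{8\gamma}\Big)\le\frac{\alpha H}{\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.length}
Algorithm~\ref{alg.main} halves $\rho$ at most $\max\{0,\lceil\log_2(G/\gamma)\rceil\}$ times and stops after $N$ steps, where
\begin{equation}\label{eq.N}
\sum_{k<N}\alpha_k\le\frac{4\Delta}{\gamma},\qquad N\le\max\Big\{\frac{320H\Delta}{\gamma^2},\ \frac{4\Delta}{\gamma\bar\alpha}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
When $\rho$ is halved, $\rho G\ge E_{fea}-E_{opt}>\gamma$, which gives the first claim.

Since $-|z|/2\le h_i(z)\le v_i(z)$, the quantity $\rho(f-\underline f)+\sum_ih_i(c_i)$ starts at or below $\Delta-\bar c/2$ and never falls below $-\bar c/2$. Halving $\rho$ does not increase it, and step $k$ lowers it by at least $\alpha_k\gamma/4$. This bounds the sum. By Lemma~\ref{lem.step}(i) and induction, $\alpha_k\ge\alpha_{\min}:=\min\{\bar\alpha,\gamma/(80H)\}$, which bounds $N$.
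\end{proof}

\subsection{Worst-case pivot complexity for KKT residuals}

\begin{theorem}\label{thm.main}
For every choice of the entering variables in Algorithm~\ref{alg.sub}, the total number of pivots in Algorithm~\ref{alg.main}, refreshes included, is at most
\begin{equation}\label{eq.P}
\frac{3H}{\gamma}\sum_{k<N}\alpha_k+m\log_2\Big(1+\frac{G}{4m\gamma}\Big)\ \le\ \frac{12H\Delta}{\gamma^2}+m\log_2\Big(1+\frac{G}{4m\gamma}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell=\sum_{k<N}\alpha_k$, and consider the sum of the absolute values of the entries of $A(x)-\bar A$. It starts at zero. Step $k$ raises it by at most $L\alpha_k$, and a refresh lowers it by exactly the size of that refresh. The sizes of all refreshes therefore add up to at most $L\ell$. Each exceeds $\gamma$, so there are at most $L\ell/\gamma$ refreshes. By Lemma~\ref{lem.refresh}, together they lower $\ln V$ by at most $L\ell/(4\gamma)$.

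By \eqref{eq.vol} and Lemma~\ref{lem.step}(ii), the rescalings together lower $\ln V$ by at most $H\ell/\gamma$. Changes of $\rho$ do not affect $V$. Let $P$ be the number of pivots made inside Algorithm~\ref{alg.sub}. Comparing the first volume with the last, Lemma~\ref{lem.vol} gives
\[
P\ln2-\frac{H\ell}{\gamma}-\frac{L\ell}{4\gamma}\le m\ln\Big(1+\frac G{4m\gamma}\Big).
\]
Add the refreshes, and use $L\le H$ and $1+5/(4\ln2)<3$. This gives the left side of \eqref{eq.P}, and \eqref{eq.N} gives the right side.
\end{proof}

Two parameter choices are of interest. With $\bar\alpha=\gamma/(3H)$, we still have $N\le320H\Delta/\gamma^2$, and the number of pivots is at most $N$ plus the logarithmic term: one pivot per iteration on average. With $\tau=\gamma$, the number of pivots is at most $12(L+G)\Delta/\gamma^2+G/\gamma$, in which neither $m$ nor $n$ appears explicitly.

\begin{corollary}\label{cor.main}
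Given $\epsilon>0$, let $\gamma=\epsilon/3$ and $\tau=\epsilon/(4m)$. Then Algorithm~\ref{alg.main} makes at most \eqref{eq.headline} pivots. It returns $x$ and $\lambda\in\Lambda$ with $E_c(x,\lambda)\le\epsilon/2$ such that either
\begin{enumerate}
\item[(i)] $v(x)\le\epsilon$ and $E_{opt}(x,\lambda)\le\epsilon$, or
\item[(ii)] $v(x)>\epsilon$ and $E_{fea}(x,\lambda)\le\epsilon$.
\end{enumerate}
Suppose also that the iterates lie in a compact set $K$, independent of $\epsilon$, that contains no infeasible stationary point and whose feasible points satisfy the Mangasarian--Fromovitz condition. Then, for all small $\epsilon$, case (i) occurs and the final $\rho$ is bounded below by a positive constant independent of $\epsilon$. Thus $(x,\lambda/\rho)$ satisfies the KKT conditions of \eqref{nlp} up to $O(\epsilon)$.
\end{corollary}

\begin{proof}
The first part follows from Lemma~\ref{lem.out}(ii), the stopping test and \eqref{eq.P}, since $H/\gamma^2\le L/\gamma^2+6m/\tau$.

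The condition on $K$ says that $E_{fea}=E_c=0$ forces $\lambda=0$. By compactness, there is $\chi>0$ with $E_{fea}+E_c\ge\chi$ whenever $x\in K$, $\lambda\in\Lambda$ and $\|\lambda\|_\infty\ge1/2$. Let $\epsilon<\chi/2$, and consider a certificate with $v(x)>\epsilon$. Then
\[
\|\lambda\|_\infty v(x)\ge\ip\lambda{c(x)}=v(x)-E_c\ge v(x)/2,
\]
so $E_{fea}\ge\chi-\epsilon/2>\epsilon$. This excludes (ii). Moreover, $\rho G\ge E_{fea}-2\gamma\ge\chi/3$ whenever $\rho$ is halved. Hence $\rho\ge\min\{1,\chi/(6G)\}$ throughout.
\end{proof}

The constants $L$, $G$ and $\Delta$ are sums over the constraints and usually grow with the problem. Also, for a box trust region, \cite{WZWR} measures $E_{opt}$ and $E_{fea}$ in the $\ell_1$ norm. Taking $\gamma=\epsilon/(3n)$ meets that criterion. This multiplies the first term of \eqref{eq.headline} by $n^2$ and replaces $G$ by $nG$ in the logarithm.

\subsection{Convex and local complexity}

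We now fix $\rho$ and decrease the tolerances. A \emph{stage} is a run of Algorithm~\ref{alg.main} with this $\rho$, ended at its first certificate. Stage $j\ge1$ inherits the point, the matrix $\bar A$ and the basis from stage $j-1$, and uses
\[
\gamma_j=\gamma_{j-1}/2,\qquad\tau_{j-1}/4\le\tau_j\le\tau_{j-1}.
\]
Let $(x_j,\lambda_j)$ be the output of stage $j$, let $H_j$ be its value of $H$, and let $\Delta_j$ be the decrease of $\phi_{\tau_j}$ during it. The proof of Lemma~\ref{lem.length} shows that every stage ends, and that it obeys \eqref{eq.N} with $\Delta_j$ in place of $\Delta$.

\begin{lemma}\label{lem.restart}
\begin{enumerate}
\item[(i)] Stages $0,\dots,J$ together make at most
\[
m\log_2\Big(1+\frac{G}{4m\gamma_J}\Big)+\sum_{j=0}^J\Big(4m+\frac{12H_j\Delta_j}{\gamma_j^2}\Big)\quad\text{pivots.}
\]
\item[(ii)] For $j\ge1$ and any $x$, the ratios $t_i=(\tau_j+|c_i(x)|)/(\tau_j+|c_i(x_{j-1})|)$ satisfy
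\begin{gather}
\phi_{\tau_j}(x_{j-1})-\phi_{\tau_j}(x)=\phi(x_{j-1})-\phi(x)+\tau_j\sum_i\kappa_i\ln t_i,\label{eq.diff}\\
E_c(x,\lambda_{j-1})\ge\frac{\tau_j}4\sum_i(t_i-1).\label{eq.ratio}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), carry the proof of Theorem~\ref{thm.main} across the stages. At the start of stage $j$, each $w_i$ at most doubles, which lowers $\ln V$ by at most $m\ln2$. The inherited entries of $A(x)-\bar A$ have absolute sum at most $m\gamma_{j-1}=2m\gamma_j$. They account for at most $2m$ more refreshes and a further loss of $m/2$ in $\ln V$. The extra cost is at most $m+2m+m/(2\ln2)\le4m$ pivots.

Equation \eqref{eq.diff} follows from the definition of $\phi_\tau$. For \eqref{eq.ratio}, note that $v_i(z)-\lambda_iz\ge\operatorname{dist}(\lambda_i,\partial\Lambda_i)|z|$ for $\lambda_i\in\Lambda_i$. By Lemma~\ref{lem.out}(ii) and $\tau_j\le\tau_{j-1}$, this distance is at least $\tau_j/(4(\tau_j+|c_i(x_{j-1})|))$ for the $i$th component of $\lambda_{j-1}$. Now take $z=c_i(x)$ and sum over $i$.
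\end{proof}

\begin{theorem}\label{thm.convex}
Let $f$ and $c_i$, $i\in\Ical$, be convex, and let $c_i$, $i\in\Ecal$, be affine. Use $\gamma_j=2^{-j}\Delta/D$, $\tau_j=\gamma_jD/m$ and $\bar\alpha=D$, and suppose that the iterates and a minimizer $x^*$ of $\phi$ lie in a set of $\ell_1$ diameter at most $D$. Then, for $0<\epsilon\le\Delta$, a point with $\phi(x)-\phi(x^*)\le\epsilon$ is reached within
\[
O\Big(\frac{LD^2}{\epsilon}+m^2\log\Big(2+\frac{\Delta+GD}{\epsilon}\Big)\Big)
\]
steps and pivots, where the implied constant is absolute.
\end{theorem}

\begin{proof}
Each $\Lcal(\cdot,\lambda_j)$ is convex. By Lemma~\ref{lem.out}(ii), every $x$ in the given set satisfies
\begin{equation}\label{eq.cvx}
\phi(x)-E_c(x,\lambda_j)=\Lcal(x,\lambda_j)\ge\phi(x_j)-2m\tau_j-2\gamma_jD=\phi(x_j)-4\gamma_jD .
\end{equation}
In particular, $\phi(x_j)-\phi(x^*)\le4\gamma_jD$. For $j\ge1$, insert \eqref{eq.cvx} with index $j-1$, and then \eqref{eq.ratio}, into \eqref{eq.diff} at $x=x_j$. This gives
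\[
\Delta_j\le8\gamma_jD+\tau_j\sum_i\Big(\kappa_i\ln t_i-\frac{t_i-1}{4}\Big)\le9\gamma_jD,
\]
because each summand is at most $1$. Also $\Delta_0\le\Delta=\gamma_0D$. Since $H_j\le L+6m^2\gamma_j/D$, we get $H_j\Delta_j/\gamma_j^2\le9LD/\gamma_j+54m^2$. Apply Lemma~\ref{lem.restart}(i) and \eqref{eq.N} up to the first $J$ with $4\gamma_JD\le\epsilon$.
\end{proof}

We return to nonconvex problems. We say that $\phi$ has \emph{quadratic growth} at $x^*$ if $f$ and $c$ are $C^2$ near $x^*$ and, for some $\mu>0$ and all $x$ near $x^*$,
\[
\Gamma(x):=\phi(x)-\phi(x^*)\ge\mu\|x-x^*\|_2^2 .
\]
For $\rho>0$, this holds at a KKT point that satisfies the usual second-order sufficient condition with a multiplier of maximum norm below $1/\rho$; see \cite{BS}. The next lemma is a version, for approximate complementarity, of the known link between quadratic growth and error bounds \cite{DL,CHNT}. It is proved in the appendix.

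\begin{lemma}\label{lem.eb}
If $\phi$ has quadratic growth at $x^*$, then there is $C>0$ such that $\Gamma(x)\le C\big(E_{opt}(x,\lambda)^2+E_c(x,\lambda)\big)$ for all $x$ near $x^*$ and all $\lambda\in\Lambda$.
\end{lemma}

\begin{theorem}\label{thm.local}
Let stage $j$ use $\gamma_j=2^{-j}$, $\tau_j=\gamma_j^2$ and $\bar\alpha=\gamma_j$. Suppose that $\{x_j\}$ has a limit point $x^*$ at which $\phi$ has quadratic growth. Then $\|x_J-x^*\|_2=O(2^{-J})$, and stages $0,\dots,J$ together take $O(J)$ steps and pivots. The implied constants do not depend on $J$.
\end{theorem}

\begin{proof}
Below, $C\ge1$ denotes various constants independent of $j$. Let $U$ be a ball around $x^*$ on which quadratic growth and Lemma~\ref{lem.eb} hold. Take a large $j$ with $x_{j-1}\in U$. Lemmas~\ref{lem.out}(ii) and \ref{lem.eb} give $0\le\Gamma(x_{j-1})\le C\tau_j$.

Let $x\in U$ be an iterate of stage $j$, and put $u=\Gamma(x)/\tau_j\ge0$. Quadratic growth gives $\|x-x_{j-1}\|_2^2\le C\tau_j(1+u)$. Expanding the Lagrangian at $x_{j-1}$, we find
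\[
\Lcal(x,\lambda_{j-1})\ge\phi(x_{j-1})-2m\tau_{j-1}-2\gamma_{j-1}\|x-x_{j-1}\|_1-\tfrac L2\|x-x_{j-1}\|_\infty^2 .
\]
Therefore $E_c(x,\lambda_{j-1})=\phi(x)-\Lcal(x,\lambda_{j-1})\le C\tau_j(1+u)$. By \eqref{eq.ratio}, $t_i\le C(1+u)$ for every $i$. The merit function decreases during a stage, so \eqref{eq.diff} yields
\begin{equation}\label{eq.trap}
0\le\phi_{\tau_j}(x_{j-1})-\phi_{\tau_j}(x)\le\tau_j\big(C-u+m\ln(C(1+u))\big).
\end{equation}
This forces $u\le C$, and hence $\|x-x^*\|_2\le C\gamma_j$. The next step has maximum norm at most $\gamma_j$, so for large $j$ the next iterate also lies in $U$. By induction, all iterates of this and every later stage lie in $U$, and $\|x_j-x^*\|_2\le C\gamma_j$ for all large $j$.

For these $j$, \eqref{eq.trap} also gives $\Delta_j\le C\gamma_j^2$. Since $H_j\le L+6m$, the counts follow from \eqref{eq.N} and Lemma~\ref{lem.restart}(i).
\end{proof}

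\section{Subproblem algorithms}\label{sec.tab}

It remains to carry out a refresh. Overwriting a row or column of the basis matrix could make it singular. We therefore append the new row or column to the tableau, and remove the old one by pivoting on the largest available element.

\begin{proof}[Proof of Lemma~\ref{lem.refresh}]
Let the row or column of $\bar A$ change by the vector $e$, with $\|e\|_1=\delta$.

\emph{Column $j$.} Append to $M$ the nonbasic column
\[
M_{\rm new}=M_j+W^{-1}e=M_j-\sum_i(e_i/w_i)M_{n+i}.
\]
Its tableau column is a combination of existing tableau columns and unit vectors, and costs $O(mn)$ operations. If $j$ is nonbasic, delete column $j$; the volume is unchanged. Otherwise, apply the row of $M_\Bcal^{-1}$ that belongs to $z_j$ to the displayed identity. This gives
\[
1\le|T_{j,\rm new}|+\sum_{i:\,n+i\in\Ncal}\frac{|e_i|}{w_i}\,|T_{j,n+i}| .
\]
Since $w_i\ge4\gamma$, the largest element in the row of $z_j$ has absolute value at least $1/(1+\delta/(4\gamma))$. Pivot on it, and delete column $j$, which is now nonbasic.

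\emph{Row $i$.} Append the equation $\ip{\bar a_i+e}{d}/w_i-z_{\rm new}=0$ with $z_{\rm new}$ basic. This leaves the volume unchanged. The new tableau row is obtained in $O(mn)$ operations from
\[
z_{\rm new}=z_{n+i}+\sum_{j\le n}(e_j/w_i)z_j .
\]
If $z_{n+i}$ is nonbasic, comparing its coefficients on the two sides gives
\[
1\le|T_{{\rm new},n+i}|+\sum_{j\in\mathcal J}\frac{|e_j|}{w_i}\,|T_{j,n+i}| .
\]
The largest element in the column of $z_{n+i}$ thus has absolute value at least $1/(1+\delta/(4\gamma))$, and we pivot on it. In either case $z_{n+i}$ is now basic, and it occurs only in the old equation $i$. Delete this equation and this variable. That removes one tableau row and leaves the volume unchanged.

In both operations, $\ln V$ decreases by at most $\ln(1+\delta/(4\gamma))\le\delta/(4\gamma)$.
\end{proof}

The remaining costs are as follows.
\begin{itemize}
\item The initial tableau is $W^{-1}A(x^0)$, so no factorization or feasibility phase is needed.
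\item Rescaling multiplies rows and columns of $T$ by scalars. The reduced costs are $\sigma_\Ncal=\hat g_\Ncal+T^T\hat g_\Bcal$ with $\hat g=(g,0)$, and $\pi_i=-\sigma_{n+i}/w_i$. These operations, the test of \eqref{eq.inv} and a pivot each cost $O(mn)$.
\item The step size at most doubles from one iteration to the next. Hence Algorithm~\ref{alg.main} tests at most $2N+\log_2(\bar\alpha/\alpha_{\min})$ trial points, and it evaluates the derivatives $N+1$ times.
\end{itemize}
In the setting of Corollary~\ref{cor.main}, with $\bar\alpha$ fixed, the arithmetic outside the evaluations is therefore $O(mnL\Delta/\epsilon^2)$ plus terms of lower order in $1/\epsilon$.

\section{Conclusion}\label{sec.con}

We have shown that an SLP penalty method can keep the $O(\epsilon^{-2})$ iteration bound while making, on average, one simplex pivot per iteration. This holds on nonconvex, degenerate and infeasible problems, and without refactorization. With restarts, the same method converges linearly, measured in pivots, under quadratic growth.

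The results are theoretical: we have not tested the method, and the analysis ignores rounding errors and sparsity. The iterates are not vertices of the feasible set, so nothing follows about pivot rules for the classical vertex-following simplex method. We do not know whether the factor $n^2$ incurred for $\ell_1$ residuals can be reduced.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem.eb}.}
Norms are Euclidean here, and $C$ denotes constants independent of $x$, $\lambda$ and $t$. Write $\phi=p\circ F$, where $F=(f,c)$ and $p(u)=\rho u_0+\sum_iv_i(u_i)$ is convex and piecewise linear. Let $F_*=F(x^*)$ and $F_*'=F'(x^*)$, and define
\[
\psi(d)=p(F_*+F_*'d)-\phi(x^*).
\]
This function is convex and piecewise linear, with $\psi(0)=0$. It is nonnegative, because $0\le\Gamma(x^*+sd)\le s\psi(d)+O(s^2)$ as $s\downarrow0$. By Hoffman's bound \cite{Hof}, the distance from any $d$ to the polyhedron $Z=\{\psi\le0\}$ is at most $C\psi(d)$.

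Let $x=x^*+d\ne x^*$ and $\Gamma=\Gamma(x)$. Quadratic growth gives $\psi(d)\le\Gamma+C\|d\|^2\le C\Gamma$. Write $d=b+e$, where $b$ is the projection of $d$ onto $Z$. Then $\|e\|\le\min\{\|d\|,C\Gamma\}$. For $t\in(0,1)$ and $\theta=1-t$, put
\[
x'=x^*+\theta b+\theta^2e=x^*+\theta d-\theta te,\qquad\text{so that}\quad\|x'-x\|\le2t\|d\|\le Ct\sqrt\Gamma .
\]
Let $Q$ be the quadratic term in the Taylor expansion of $F$ at $x^*$. Then $Q(x'-x^*)=\theta^2Q(d)+O(\|d\|\|e\|)$. As $x\to x^*$, this error and the Taylor remainders are $o(\Gamma)$. Consequently,
\[
F(x')=\theta^2F(x)+\theta t\,(F_*+F_*'b)+tF_*+o(\Gamma).
\]
The three weights add up to $1$, and $\psi(b)=0$. Convexity of $p$ gives
\[
\phi(x')\le\phi(x^*)+\theta^2\Gamma+o(\Gamma)\le\phi(x)-t\Gamma+o(\Gamma).
\]
On the other hand, with the residuals evaluated at $(x,\lambda)$,
\[
\phi(x')\ge\Lcal(x',\lambda)\ge\phi(x)-E_c-CE_{opt}\|x'-x\|-C\|x'-x\|^2 .
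\]
Together these yield $t\Gamma\le E_c+CtE_{opt}\sqrt\Gamma+Ct^2\Gamma+o(\Gamma)$. Fix $t$ with $Ct\le1/4$, and take $x$ so close to $x^*$ that the last term is at most $t\Gamma/4$. Then $\Gamma/2\le E_c/t+CE_{opt}\sqrt\Gamma$, and the lemma follows. \qed

\end{document}
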